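# COUNTING MODES THAT CANNOT BE LOCATED

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower confidence bound for the number of modes can be valid for every distribution. This paper determines how large such a bound can be when the modes are numerous and faint. The densities studied carry a ripple of amplitude $\delta\to0$ and wavelength of order $1/m\to0$, whose local moments approach those of a stationary process $Z$. Write $n\delta^2=m^{\beta+o(1)}$, where $n$ is the sample size. For even $K\ge2$ and $1-1/K<\beta<1-1/(K+2)$, the largest count that can be guaranteed for all ripples with limit $Z$, divided by $m$, tends to the value $\mu_K(Z)$ of a moment problem of order $K$. This value is zero for $K=2$ and positive for $K\ge4$. For narrow-band Gaussian ripples it steps through $\frac12,\frac23,\frac34,\dots$ at $\beta=\frac34,\frac78,\frac{11}{12},\dots$. A sinusoidal ripple with slowly drifting phase has asymptotically all its modes counted once $\beta>\frac34$, although none can be located when $\beta<1$. One neighborhood procedure attains these limits without knowledge of $m$, $\delta$ or $Z$.

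*Key words and phrases.* One-sided inference, multimodality, neighborhood procedure, moment problem, Christoffel function.

## 1. Introduction

Let $M(F)$ denote the number of modes of a distribution $F$ on the line. Fix $\alpha\in(0,1)$, and call a statistic $L_n$, computed from a sample of size $n$, *valid* if

$$\Pr\nolimits_G\{L_n\le M(G)\}\ge1-\alpha\quad\text{for every distribution }G.\tag{1.1}$$

Donoho (1988) showed that there is no useful upper bound of this kind. He obtained a lower bound by minimizing $M$ over a Kolmogorov neighborhood of the empirical distribution.

Such a bound asserts that modes exist without saying where they are. Can it profit from this freedom? Consider the density

$$f(x)\propto1+\delta\cos2\pi\{mx+\varphi(x)\},\qquad0\le x\le1,\tag{1.2}$$

where $m\to\infty$, $\delta\to0$ and $\sup|\varphi'|=o(m)$. It has about $m$ modes. Flattening it on a given interval of length $O(1/m)$ changes the law of the sample by $O((n\delta^2/m)^{1/2})$ in total variation. So when $n\delta^2=o(m)$, no test can confirm a mode in that interval.

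We show that the modes can nevertheless be counted. A valid bound is at least $(1-o_P(1))m$ as soon as $n\delta^2\gg m^{3/4}\log^4m$. This permits many more modes than observations.

The general result concerns ripples whose local moments approach those of a stationary process $Z$, called the *profile*. Section 2 gives the assumptions and defines constants

$$0=\mu_2<\mu_4\le\mu_6\le\cdots\le\mu\le\infty,$$

where $\mu$ is the mean number of modes of $Z$ per unit length. If $n\delta^2=m^{\beta+o(1)}$, the best count is as follows.

| Range | Best count that can be guaranteed |
|---|---|
| $\beta<\frac12$ | $1$ |
| $\frac12<\beta<\frac34$, with $m\le n$ | $m^{2\beta-1/2+o(1)}$ |
| $1-\frac1K<\beta<1-\frac1{K+2}$, $K=2,4,6,\dots$ | $(\mu_K+o(1))\,m$ |
| $\beta\ge1$, with $Ee^{c\lvert Z(0)\rvert}<\infty$ for some $c>0$ | $(\mu+o(1))\,m$ |

A single valid bound attains each entry, with probability tending to 1, along every sequence of densities with profile $Z$. Conversely, for any valid bound there is such a sequence along which it exceeds the entry with probability at most $\alpha+o(1)$. An infinite constant means that the count divided by $m$ tends to infinity.

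Earlier finite-sample methods for modes include those of Hartigan and Hartigan (1985), Hengartner and Stark (1995) and Davies and Kovac (2004). The most sensitive known to us is the multiscale test of Dümbgen and Walther (2008). It finds individual intervals of increase and decrease, which in (1.2) calls for $n\delta^2$ of order $m\log m$. The Kolmogorov bound needs order $m^2$ when $\varphi=0$.

Counting without identifying is familiar in multiple testing; see Meinshausen and Rice (2006), Cai, Jin and Low (2007) and Brennan, Vinayak and Jamieson (2020). For normal means, Carpentier and Verzelen (2019) treat the worst case over alternatives at a given distance, where the gain in signal strength is logarithmic. Fixing the profile leads here to polynomial gains and exact constants.

Several of our tools are borrowed. The duality between polynomial approximation and moment matching comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); see Kania et al. (2025) for its use in tolerant testing. The principle that a low signal-to-noise ratio reveals only finitely many moments appears in Bandeira, Niles-Weed and Rigollet (2020). The first row of the table is the classical detection boundary [Ingster and Suslina (2003)].

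Section 2 sets up the moment problems. Section 3 proves the negative results, and Section 4 constructs the optimal bound. Section 5 studies the constants, and Section 6 computes them in examples. Section 7 treats a second functional, and Section 8 lists what remains open. Four lemmas are proved in the Appendix.

*Some notation.* Throughout, $m=m_n\to\infty$, $\delta=\delta_n\to0$ and $\theta^2=n\delta^2/m$. The integer $K\ge2$ is even. We write $a_n\ll b_n$ for $a_n/b_n\to0$, and $z(I)$ for $\int_Iz$. Moments of a vector include mixed moments. Constants $C$ do not depend on $n$.

## 2. Ripples and moment problems

**2.1. Peaks.** As in Donoho (1988), $M(G)$ is the limit as $t\downarrow0$ of the number of modes of $G*N(0,t)$.

For $v\in\mathbf R^N$, let $S(v)$ count the *peaks* of $v$: the runs of equal coordinates with a smaller neighbor on each side. Equivalently, $S(v)$ is the largest $r$ for which $v$ has a subsequence of length $2r+1$ going strictly up, down, …, up, down. Thus $S$ is bounded and lower semicontinuous, and $S(0)=0$. It is unchanged by positive scaling and by adding a constant to all coordinates. Under concatenation,

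$$S(v)+S(v')\le S(v,v')\le S(v)+S(v')+1.\tag{2.1}$$

Given a bin width $w$, define the local histogram of $G$ at $u$ by

$$v_G(u)=\Bigl(w^{-1}G\bigl(u+(i-1)w,\;u+iw\bigr]\Bigr)_{i=1}^N.$$

When $Nw<1$ and $Q$ is a function on $\mathbf R^N$, put

$$\langle Q\rangle_G=\int_0^{1-Nw}Q(v_G(u))\,du.$$

**LEMMA 2.1.** (a) *For every $G$, we have $S(v_G(u))\le M(G)$ and $\langle S\rangle_G\le Nw\,M(G)$.*

(b) *A step density with successive heights $v$ has at most $S(0,v,0)$ modes.*

PROOF. (a) A small shift of $u$ to the right preserves strict inequalities between bins and ensures that no bin edge is an atom. The inequalities then hold for $G*N(0,t)$ when $t$ is small. Its density attains each bin average inside that bin, so it has at least $S(v_G(u))$ modes. For the second claim, write $u=s+jNw$ with $0\le s<Nw$, sum over $j$ using (2.1), and integrate over $s$.

(b) Gaussian convolution does not increase the number of sign changes of the derivative [Karlin (1968)]. □

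**2.2. Profiles.** Let $Z$ be a measurable, mean-square continuous, strictly stationary process on $\mathbf R$. Assume that $Z(0)$ has all moments, that $EZ(0)^2>0$, and that $T^{-1}\int_0^TZ\to0$ in mean square. Then $EZ(0)=0$, and the last convergence holds in every $L_p$.

DEFINITION. Distributions $F_n$ with densities $f_n$ have *profile $Z$* if

$$f_n(x)=b_n(x)+\delta z_n(mx),\qquad0\le x\le1,$$

where the baselines $b_n$ are uniformly bounded with Lipschitz constants $o(m\delta)$, and

$$\sup_n\frac1m\int_0^m|z_n|^p<\infty\quad\text{for every }p\ge1,\tag{2.2}$$

$$\frac1m\int_0^m\prod_{j=1}^kz_n(u+I_j)\,du\to E\prod_{j=1}^kZ(I_j)\tag{2.3}$$

for every $k$ and all bounded intervals $I_1,\dots,I_k$. Here $z_n=0$ outside $[0,m]$.

For example, if $Z$ is bounded and ergodic, then $f_n(x)\propto1+\delta Z(mx)$ almost surely has profile $Z$.

By Minkowski's inequality, with norms in $L_p(du/m)$,

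$$\|z_n(\cdot+I)-z_n(\cdot+I')\|_p\le|I\triangle I'|\,\|z_n\|_p.\tag{2.4}$$

The same holds for $Z$, so (2.3) need only be checked for rational endpoints. Write

$$Z^{h,N}=\bigl(h^{-1}Z((i-1)h,ih]\bigr)_{i=1}^N.$$

**LEMMA 2.2.** *Let $(F_n)$ have profile $Z$, and let $mw\to h>0$. Then $\langle(v_1+\dots+v_N)^k\rangle_{F_n}=O(1)$. For every polynomial $P$ in the differences $v_{a+1}-v_a$,*

$$\langle P(\cdot/\delta)\rangle_{F_n}\to EP(Z^{h,N}).$$

PROOF. The first claim follows from (2.2) and Jensen's inequality. The baseline contributes $o(\delta)$ to each difference. The second claim therefore follows from (2.3) and (2.4), with (2.2) supplying uniform integrability. □

**2.3. The constants.** For a random vector $V$ with all moments, let

$$s_K(V)=\sup\{EP(V):P\text{ a polynomial of degree at most }K,\ P\le S\text{ everywhere}\}.$$

Define

$$\mu_K=\sup_{h,N}\frac{s_K(Z^{h,N})}{Nh},\qquad\mu=\sup_{h,N}\frac{ES(Z^{h,N})}{Nh}.\tag{2.5}$$

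If the paths of $Z$ are continuous and piecewise strictly monotone, $\mu$ is the expected number of local maxima in $(0,1)$. One inequality comes from the mean value theorem, and the other from Fatou's lemma with $h=1/N\to0$. By Lemma 3.2 below, $\mu_K$ measures how few modes a ripple can have while imitating $K$ moments of $Z$.

## 3. Limits on valid lower bounds

**THEOREM 3.1.** *Let $L_n'$ be any valid bound, possibly randomized. In each case below there is a sequence $(F_n)$ with profile $Z$, with $f_n\to1$ uniformly on $[0,1]$, such that*

$$\limsup_n\Pr\nolimits_{F_n}\{L_n'>k_n\}\le\alpha.$$

(a) *$n\delta^2\ll m^{1-1/(K+2)}$, and $k_n=cm$ with $c>\mu_K$.*

(b) *$m\le n$, $m^{1/2}\le n\delta^2\ll m^{3/4}$, and $k_n\gg(n\delta^2)^2/m^{1/2}$.*

(c) *$n\delta^2\ll m^{1/2}$, and $k_n=1$.*

The idea is to assemble two random densities from independent blocks. One has the required profile, the other has few modes, and their blocks have the same low moments. The first lemma supplies the blocks.

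**LEMMA 3.2.** *Let $V$ have all moments, and let $\varepsilon>0$ and $d\ge1$. There are finitely supported vectors $V'$ and $W$ such that:*

1. *$V'$ and $W$ have the same moments up to order $K+1$;*
2. *$ES(W)\le s_K(V)+\varepsilon$;*
3. *$ES(V')$ and the moments of $V'$ up to order $d$ are within $\varepsilon$ of those of $V$.*

Fix $h$ and $N$, and put $T=Nh$ and $R=\lfloor m/T\rfloor$. Given a finitely supported $V\in\mathbf R^N$, concatenate independent copies $V^1,\dots,V^R$. Let $z$ take these values on successive steps of length $h$ and vanish on the rest of $[0,m]$. Put $f(x)\propto1+\delta z(mx)$ on $[0,1]$. By Lemma 2.1 and (2.1),

$$M(f)\le\sum_{r=1}^RS(V^r)+R+2.\tag{3.1}$$

Let $\mathbf P_V$ be the law of a sample of size $n$ from this random density.

**LEMMA 3.3.** *Fix a finitely supported $V$. Let $W=W_n$ be finitely supported, with $\delta\max|W|\to0$ and with the same moments as $V$ up to order $k-1$. Suppose that $\theta\to0$ and that, for every $C$,*

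$$m\sum_{j\ge k}\frac{(C\theta^2)^j}{j!}\bigl\{E(1+|W|)^j\bigr\}^2\to0.\tag{3.2}$$

*Then the total variation distance between $\mathbf P_V$ and $\mathbf P_W$ tends to 0.*

Enumerate the finite tuples of intervals with rational endpoints. Call $z$ *$l$-good* if the two sides of (2.3) differ by at most $1/l$ for the first $l$ tuples, and

$$m^{-1}\int_0^mz^{2p}\le EZ(0)^{2p}+1,\qquad p=1,\dots,l.$$

**LEMMA 3.4.** *Fix $l$, and take $h=1/T$ and $N=T^2$ for any sufficiently large integer $T$. Suppose that $V$ is finitely supported and that its moments, up to a suitable order, are close enough to those of $Z^{h,N}$. Then $z$ is $l$-good with probability tending to 1.*

PROOF OF THEOREM 3.1. Fix $l$ and take $h,N$ as in Lemma 3.4. We shall choose $V'$ as in that lemma and $W$ as in Lemma 3.3, so that the density built from $W$ has at most $k_n$ modes with probability tending to 1.

(a) Take $T>2/(c-\mu_K)$, and apply Lemma 3.2 to $Z^{h,N}$ with $\varepsilon\le1$ small and $d$ large. By (3.1), the density built from $W$ has

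$$M(f)/m\le\mu_K+2/T+o_P(1).$$

With $k=K+2$, the expression in (3.2) is $O(m\theta^{2K+4})$, which tends to 0.

(b) Since $EZ^{h,N}=0$, we may center $V'$ so that $EV'=0$. Choose $\gamma=\gamma_n\to0$ with

$$m^{1/2}\theta^4\ll\gamma\ll k_n/m.$$

Let $W=\xi V'$, where $\xi$ is independent of $V'$, equals $\pm\gamma^{-1/2}$ with probabilities $\gamma(1\pm\gamma^{1/2})/2$, and is zero otherwise. Then $E\xi^2=E\xi^3=1$, so three moments match.

The hypotheses give $\delta^2\le\theta^2\le m^{1/2}\theta^4\ll\gamma$, so $\delta\max|W|\to0$. Also $E(1+|W|)^j\le C^j\gamma^{1-j/2}$ for $j\ge2$. With $k=4$, the expression in (3.2) is therefore $O(m\theta^8/\gamma^2)\to0$. Only $O_P(\gamma m)$ blocks are nonzero, so $M(f)=o_P(k_n)$.

(c) Center $V'$ and take $W=0$ and $k=2$. Then $f$ is uniform, and the expression in (3.2) is $O(m\theta^4)\to0$.

In each case validity gives $\mathbf P_W\{L_n'>k_n\}\le\alpha+o(1)$. By Lemma 3.3, the same holds under $\mathbf P_{V'}$. Hence, for all large $n$, there is an $l$-good realization $z$ with $\delta\sup|z|\le1/l$ under which $\Pr\{L_n'>k_n\}\le\alpha+1/l$.

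Now let $l=l_n\to\infty$ slowly enough. The normalizing constants tend to 1, so the resulting densities have profile $Z$ with constant baselines. □

REMARK. Using $V'$ alone, (3.1) gives $M(f)/m\le\mu+2/T+o_P(1)$. Thus, whatever $m$ and $\delta$ may be, there are sequences with profile $Z$ and $\limsup M(F_n)/m\le\mu$. This proves the negative half of the last row of the table.

## 4. Construction of an optimal bound

We keep Donoho's device of minimizing $M$ over a confidence region. The region will now constrain the local moments of $G$, averaged over position.

**4.1. The moment neighborhood.** A *probe* is a polynomial $Q=\ell_1\cdots\ell_k$ on some $\mathbf R^N$, with $k\ge1$, of one of two types. Either every factor is $v_1+\dots+v_N$, or every factor is a difference $v_{a+1}-v_a$. There are countably many probes. Give them positive weights $\omega_Q$ summing to 1.

Use the bin widths $w_i=e^{-\sqrt i}$, $i\ge1$. Let $v_x(u)$ be the local histogram of a point mass at $x$. When $k\le n$ and $Nw_i<1$, let $\widehat Q_i$ be the $U$-statistic obtained by symmetrizing the kernel

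$$\int_0^{1-Nw_i}\prod_{j=1}^k\ell_j(v_{x_j}(u))\,du.$$

It is unbiased for $\langle Q\rangle_G$ at width $w_i$. Put $t_{Q,i}=i\{2/(\alpha\omega_Q)\}^{1/2}$, and define

$$\mathcal N_n=\bigl\{G:\ |\widehat Q_i-\langle Q\rangle_G|\le t_{Q,i}\,\mathrm{sd}_G(\widehat Q_i)\text{ for all such }Q,i\bigr\},\tag{4.1}$$

$$L_n=\inf\{M(G):G\in\mathcal N_n\},\qquad\inf\varnothing=\infty.$$

The events $\{L_n\le r\}$ are projections of Borel sets, so they are universally measurable.

**THEOREM 4.1.** *The bound $L_n$ is valid for every $n$. If $(F_n)$ has profile $Z$ and*

$$n\delta^2\gg m^{1-1/K}\log^4m,\tag{4.2}$$

*then $\Pr_{F_n}\{L_n\ge cm\}\to1$ for every $c<\mu_K$.*

Validity follows from Chebyshev's inequality, since $\sum_{Q,i}t_{Q,i}^{-2}<\alpha$. The second claim requires more work. The neighborhood could contain very irregular distributions, whose large variances would weaken the constraints. We show that the constraints themselves exclude this.

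**4.2. Analysis of the neighborhood.** For a probe $Q$, write

$$\rho_G(u)=\max_j|\ell_j(v_G(u))|,\qquad\sigma_G(u)=G(u,u+Nw]/w.$$

Integrals of these functions are taken over $[0,1-Nw]$.

**LEMMA 4.2.** *For every $G$ and every $0<\eta\le1$, with $C$ depending only on $N$ and $k$,*

$$\mathrm{sd}_G(\widehat Q)\le C\eta\int\rho_G^k+C\eta^{1-k}w^{1/2}(nw)^{-k/2}\Bigl(\int\sigma_G^k\Bigr)^{1/2}.$$

Put $e_k=(\log m)^{2k}m^{-1/2}(m/n)^{k/2}$, so that

$$e_k/\delta^k=m^{-1/2}(\theta^{-1}\log^2m)^k.$$

Condition (4.2) says exactly that $e_K\ll\delta^K$. Moreover, $e_k\ll\delta^k$ implies $e_j\ll\delta^j$ for all $j\le k$.

**LEMMA 4.3.** *Let $(F_n)$ have profile $Z$, and fix $h$, $N$ and $K$. Choose $i=i_n$ with $mw_i\to h$, and assume $e_k\to0$ for all $k\le K$. On events of probability tending to 1, the following hold uniformly over $G\in\mathcal N_n$, for each even $k\le K$.*

(a) *$\langle(v_{a+1}-v_a)^k\rangle_G=O(\delta^k+e_k)$.*

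(b) *If $e_k\ll\delta^k$, then $\langle P(\cdot/\delta)\rangle_G\to EP(Z^{h,N})$ for every polynomial $P$ of degree at most $k$ in the differences.*

PROOF. The choice of $i$ is possible because $w_{i+1}/w_i\to1$. It has $i\to\infty$ and $i=O(\log^2m)$.

Only finitely many probes on $\mathbf R^N$ have degree at most $K$. With probability $1-O(i^{-2})$, the true distribution $F=F_n$ satisfies their constraints at width $w_i$. Work on this event. For such a probe of degree $k$ and any $0<\varepsilon\le1$, apply Lemma 4.2 to $F$ and $G$ with $\eta=\varepsilon/t_{Q,i}$. This gives

$$|\langle Q\rangle_G-\langle Q\rangle_F|\le C\varepsilon\int(\rho_G^k+\rho_F^k)+C\varepsilon^{1-k}e_k\Bigl\{\Bigl(\int\sigma_G^k\Bigr)^{1/2}+\Bigl(\int\sigma_F^k\Bigr)^{1/2}\Bigr\}.\tag{4.3}$$

First take $Q=(v_1+\dots+v_N)^k$. Then $\langle Q\rangle_G=\int\rho_G^k=\int\sigma_G^k$; call this finite number $x$. Choose $C\varepsilon\le\frac12$. By Lemma 2.2,

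$$x\le O(1)+x/2+o(x^{1/2}).$$

Hence $\int\sigma_G^k=O(1)$ for every $k\le K$.

Next take $Q=(v_{a+1}-v_a)^k$ with $k$ even. Again $\langle Q\rangle_G=\int\rho_G^k$, while $\langle Q\rangle_F=O(\delta^k)$. Absorbing the term in $\rho_G$ in the same way proves (a).

Finally suppose $e_k\ll\delta^k$, and let $Q$ be a product of $j\le k$ differences. By (a) and Hölder's inequality, $\int(\rho_G^j+\rho_F^j)=O(\delta^j)$. Now (4.3) gives

$$\delta^{-j}|\langle Q\rangle_G-\langle Q\rangle_F|\le C\varepsilon+o(1)$$

for every $\varepsilon$. Lemma 2.2 yields (b). □

PROOF OF THEOREM 4.1. Choose $h$, $N$ and $P\le S$ of degree at most $K$ with $EP(Z^{h,N})>cNh$.

We may assume that $P$ depends only on differences. To see this, divide $v\in\mathbf R^{JN}$ into consecutive blocks $v^1,\dots,v^J$, let $\bar v$ be the mean of all its coordinates, and put

$$\widetilde P(v)=\sum_{j=1}^JP(v^j-\bar v\mathbf 1).$$

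By (2.1), $\widetilde P\le S$. Long averages of $Z$ tend to 0 in every $L_p$, so $E\widetilde P(Z^{h,JN})/J\to EP(Z^{h,N})$. Replace $P$ by $\widetilde P$ for a large $J$.

By Lemmas 2.1 and 4.3(b), with probability tending to 1, every $G\in\mathcal N_n$ satisfies

$$M(G)\ge\frac{\langle S\rangle_G}{Nw}\ge\frac{\langle P(\cdot/\delta)\rangle_G}{Nw}=m\Bigl\{\frac{EP(Z^{h,N})}{Nh}+o(1)\Bigr\}.\qquad\square$$

## 5. Low and high moments

**5.1. Fourth moments.** A few large oscillations can imitate the second moments of many small ones. Fourth moments expose the imitation.

Put $q(v)=(v_2-v_1)(v_2-v_3)$, which is positive exactly at a strict turning point. A vector $v$ has at most $2S(v)+1$ strict turning points.

**LEMMA 5.1.** *There is an $h>0$ with $Eq(Z^{h,3})>0$.*

PROOF. Let $g(h)=E(h^{-1}\int_0^hZ)^2$. This function is continuous, with $g(0+)=EZ(0)^2$ and $g(\infty)=0$. Expanding the variances of sums of one, two and three adjacent bins gives

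$$2Eq(Z^{h,3})=7g(h)-16g(2h)+9g(3h).$$

By Frullani's formula, the improper integral of the right side against $dh/h$ is $g(0+)(16\log2-9\log3)$, which is positive. □

**THEOREM 5.2.** *For every profile, $\mu_2=0$ and $\mu_4>0$.*

PROOF. A polynomial of degree at most 2 that is bounded above is concave. If it lies below $S$, then $EP(Z^{h,N})\le P(0)\le0$. So $\mu_2=0$.

For $\mu_4$, take $h$ from Lemma 5.1 and write $q_i=q(v_i,v_{i+1},v_{i+2})$. Since $2x-x^2\le1\{x>0\}$, for every $a>0$ we have

$$\frac12\Bigl\{\sum_{i=1}^{N-2}(2aq_i-a^2q_i^2)-1\Bigr\}\le S(v).$$

Take $a=Eq/Eq^2$, with expectations at $Z^{h,3}$, and let $N\to\infty$. This gives $\mu_4\ge(Eq)^2/(2hEq^2)$. □

Fourth moments remain useful even when they cannot be estimated consistently.

**THEOREM 5.3.** *Let $(F_n)$ have profile $Z$, with $m\le n$ and $n\delta^2\gg m^{1/2}\log^4m$. For some $c>0$, with probability tending to 1,*

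$$L_n\ge c\min\Bigl\{m,\ \frac{(n\delta^2)^2}{m^{1/2}\log^8m}\Bigr\}.$$

PROOF. Take $N=3$ and $h$ from Lemma 5.1. Since $m\le n$, every $e_k$ tends to 0. Also $e_2\ll\delta^2$. Lemma 4.3 with $K=4$ gives, uniformly over $\mathcal N_n$,

$$\langle q\rangle_G=\delta^2(Eq+o(1)),\qquad\langle q^2\rangle_G=O(\delta^4+e_4).$$

Count turning points on the grid $s+w\mathbf Z$ using Lemma 2.1, and integrate over $0\le s<w$. With the Cauchy–Schwarz inequality, this gives

$$w\{2M(G)+1\}\ge\langle1\{q>0\}\rangle_G\ge\frac{\langle q\rangle_G^2}{\langle q^2\rangle_G}.$$

The result follows because $m\delta^4/e_4=(n\delta^2)^2/(m^{1/2}\log^8m)\to\infty$. □

Together with Theorem 3.1(b), this proves the second row of the table. In particular, the count jumps from 1 to about $m^{1/2}$ at the detection boundary.

**5.2. High moments.**

**THEOREM 5.4.** *If $Ee^{c|Z(0)|}<\infty$ for some $c>0$, then $\mu_K\uparrow\mu$.*

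PROOF. Fix $h$ and $N$. The vector $V=Z^{h,N}$ has an exponential moment, so it is determined by its moments. Lemma 3.2 with $d=K$ and $\varepsilon=1/K$ supplies vectors $W_K$ whose moments converge to those of $V$. Hence $W_K\Rightarrow V$. By lower semicontinuity,

$$ES(V)\le\liminf_KES(W_K)\le\lim_Ks_K(V)\le ES(V).$$

Divide by $Nh$ and take the supremum. □

When $\beta\ge1$, condition (4.2) holds for every $K$. This completes the proof of the table.

## 6. Examples

Let

$$Z(t)=A\cos2\pi(t+U),\tag{6.1}$$

where $U$ is uniform on $[0,1]$, and $A\ge0$ is independent of $U$, has all moments and is not identically zero. This profile describes a sinusoid with slowly varying amplitude and phase. Here $\mu=\Pr\{A>0\}$. Define

$$\lambda_r=\inf\{Ep(A^2)^2:\ p\text{ a polynomial},\ \deg p\le r,\ p(0)=1\}.$$

This is the Christoffel function of $A^2$ at zero. Its role as a bound on point masses is classical [Karlin and Studden (1966)].

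**THEOREM 6.1.** *For the profile (6.1), $\mu_K=1-\lambda_r$ with $r=\lfloor K/4\rfloor$.*

PROOF. Write $Z^{h,N}=Ac_U$, and let $P\le S$ have degree at most $K$. Since $c_{U+1/2}=-c_U$,

$$\frac{E_UP(ac_U)}{Nh}=H(a^2)$$

for a polynomial $H$ of degree at most $K/2$. An interval of length $Nh$ contains $Nh$ crests on average, so $H\le1$ on $[0,\infty)$. Also $H(0)\le0$.

A polynomial that is nonnegative on $[0,\infty)$ can be written as $\Sigma_0(x)+x\Sigma_1(x)$, where $\Sigma_0$ and $\Sigma_1$ are sums of squares and neither term exceeds its degree. Apply this to $1-H$. The polynomials squared in $\Sigma_0$ have degree at most $r$, so

$$1-EH(A^2)\ge E\Sigma_0(A^2)\ge\lambda_r\Sigma_0(0)\ge\lambda_r.$$

Thus $\mu_K\le1-\lambda_r$.

For the reverse inequality, take $h=\frac14$ and $N=4J$. The vector $V=Z^{h,N}$ lies in the plane $\{v:v_{i+2}=-v_i\text{ for all }i\}$, and $V_1^2+V_2^2=\kappa A^2$ for a constant $\kappa>0$. Every nonzero vector in this plane has at least $J-1$ peaks.

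Apply Lemma 3.2 with $d=K$ and $\varepsilon\to0$, and let $W$ be a subsequential weak limit of the resulting vectors. By Fatou's lemma, $ES(W)\le s_K(V)$, and $EQ(W)\le EQ(V)$ for every nonnegative polynomial $Q$ of degree at most $K$.

The choice $Q=\sum(v_{i+2}+v_i)^2$ puts $W$ in the plane. The choices $Q=p((v_1^2+v_2^2)/\kappa)^2$ give $\Pr\{W=0\}\le\lambda_r$. Hence $s_K(V)\ge(J-1)(1-\lambda_r)$. Divide by $Nh=J$ and let $J\to\infty$. □

**6.1. Constant amplitude.** The densities (1.2) have profile (6.1) with $A=1$, and $M(F_n)/m\to1$. Taking $p(x)=1-x$ shows that $\mu_4=1$. Asymptotically all the modes are therefore counted when $n\delta^2\gg m^{3/4}\log^4m$. When $n\delta^2\ll m^{3/4}$, no valid bound guarantees a positive fraction for this profile.

With $\delta=m^{-s}$, counting succeeds up to $m=n^{4/(8s+3)-\varepsilon}$ for every $\varepsilon>0$, whereas locating fails once $m\gg n^{1/(2s+1)}$. With $\delta=1/\log n$, a sample of size $n$ certifies about $n^{4/3-\varepsilon}$ modes of a density that converges uniformly to the uniform density.

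**6.2. Narrow-band Gaussian ripples.** If $A^2$ is standard exponential, then $Z$ is Gaussian and $\mu=1$. The Laguerre polynomials are orthonormal for $A^2$ and equal 1 at zero, so $\lambda_r=1/(r+1)$. Apply Theorem 4.1 with $K=4r$ and Theorem 3.1 with $K=4r+2$. The best guaranteed fraction of the modes is exactly

$$\frac r{r+1}\qquad\text{when}\qquad1-\frac1{4r}<\beta<1-\frac1{4r+4},\quad r=1,2,\dots.$$

There are thus infinitely many jumps, and no $\beta<1$ permits a complete count.

## 7. Extensions

A confidence region bounds all functionals simultaneously. Our region is also optimal for the total variation $J(G)$ of the density on $(0,1)$, taken to be infinite if there is no such density. This is the functional $L_1^1$ of Donoho (1988), restricted to the unit interval. Define $\tau_K$ by (2.5), with $S$ replaced by $S^*(v)=\sum|v_{i+1}-v_i|$.

**THEOREM 7.1.** *Theorems 3.1(a) and 4.1 remain true when $M$, $\mu_K$ and $cm$ are replaced by $J$, $\tau_K$ and $cm\delta$. The neighborhood $\mathcal N_n$ is unchanged.*

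PROOF. The function $S^*$ is superadditive, invariant under adding constants, and homogeneous of degree one. Moreover $\langle S^*\rangle_G\le NwJ(G)$. The proof of Theorem 4.1 therefore applies.

Lemma 3.2 holds for $S^*$ with the same proof, since a polynomial of odd degree $K+1\ge3$ cannot lie below a function of linear growth. In place of (3.1) we have

$$J(f)\le(1+o(1))\,\delta\sum_r\bigl\{S^*(W^r)+|W_1^r|+|W_N^r|\bigr\}.$$

Second moments match, so $EW_i^2\le EZ(0)^2+1$. Hence $J(f)/(m\delta)\le\tau_K+C/T+o_P(1)$, with $C$ independent of $T$. Take $T$ large and conclude as before. □

## 8. Discussion

For any one fixed density, a large enough sample eventually shows the modes one by one. With many faint modes, this picture fails well before counting does. The sample then reveals finitely many moments of the local pattern, and one can assert precisely as many modes as those moments force.

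The optimality proved here concerns guarantees over all sequences sharing a profile. A bound tailored to one particular sequence may do better on it. Convergence is not claimed to be uniform over profiles.

Three matters remain open. We have not determined the limit at the thresholds $\beta=1-1/K$, or whether the logarithm in (4.2) is needed. For $m>n$ and $\frac12<\beta<\frac34$, we have shown only that the best count is $o(m)$. Finally, we have not given an efficient algorithm for the minimization defining $L_n$.

## APPENDIX

PROOF OF LEMMA 3.2. Let $\Phi(v)$ list the monomials of degrees $1,\dots,K+1$, and put $s=s_K(V)$. We claim that $(E\Phi(V),s)$ lies in the closed convex hull of

$$\{(\Phi(v),y):y\ge S(v)\}.$$

Otherwise, strict separation gives a polynomial $P$ of degree at most $K+1$ and a number $b$ such that $P(v)\le by$ whenever $y\ge S(v)$, while $EP(V)>bs$. Necessarily $b\ge0$. The case $b=0$ is impossible, since it gives $P\le0<EP(V)$. So $P/b\le S$. A polynomial bounded above cannot have odd degree, so $\deg P\le K$. This contradicts the definition of $s$.

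For any $\varepsilon'>0$, there is thus a finitely supported $W_0$ with

$$|E\Phi(W_0)-E\Phi(V)|\le\varepsilon',\qquad ES(W_0)\le s+\varepsilon'.$$

By the law of large numbers, there is also a finitely supported $V_0$ whose moments up to order $\max(d,K+1)$, and whose mean of $S$, are within $\varepsilon'$ of those of $V$.

Fix a finite set on which the vectors $(1,\Phi(v))$ span the whole space. On this set there are nonnegative measures $\nu_+$ and $\nu_-$, of equal mass $O(\varepsilon')$, with

$$\int\Phi\,d(\nu_+-\nu_-)=E\Phi(W_0)-E\Phi(V_0).$$

Add $\nu_+$ to the law of $V_0$ and $\nu_-$ to the law of $W_0$, and normalize. The moments up to order $K+1$ now agree exactly. The other requirements hold when $\varepsilon'$ is small. □

PROOF OF LEMMA 3.3. Observe instead a Poisson process on $[0,1]$ with intensity $2n\{1+\delta z(mx)\}$. Uniformly in $z$, it has at least $n$ points with probability $1-o(1)$. Any $n$ of them, chosen at random, form a sample from $f$. It therefore suffices to compare the two mixtures of Poisson processes. Both are products over blocks.

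On one block, let $a_v$ be the intensity corresponding to $v$, and put $a_*=\exp E\log a_V$. Let $\Lambda_v$ be the likelihood ratio of intensity $a_v$ against $a_*$. By Jensen's inequality,

$$E\Lambda_V\ge\exp E\log\Lambda_V=\exp\Bigl\{-\int(Ea_V-a_*)\Bigr\}\ge e^{-C\theta^2},$$

where $E$ averages over $V$ only.

Put $y_v=(a_v-a_*)/\sqrt{a_*}$. This is affine in $v$, and $\|y_v\|_2\le C\theta(1+|v|)$. Under the reference process,

$$E_*\Lambda_v\Lambda_{v'}=\exp\int y_vy_{v'}.$$

Expanding the exponential gives

$$E_*(E\Lambda_V-E\Lambda_W)^2=\sum_{j\ge0}\frac{\|Ey_V^{\otimes j}-Ey_W^{\otimes j}\|_2^2}{j!}.$$

The terms with $j<k$ vanish. Dividing by the lower bound on $E\Lambda_V$ bounds the chi-squared divergence, and hence the squared Hellinger distance, by

$$C\sum_{j\ge k}\frac{(C\theta^2)^j}{j!}\bigl\{E(1+|W|)^j\bigr\}^2.$$

Squared Hellinger distance is subadditive over the $O(m)$ blocks, so (3.2) completes the proof. □

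PROOF OF LEMMA 3.4. For any $V$ with all moments, construct $z$ on the whole line from independent copies of $V$. For a tuple of intervals, put

$$\Gamma(V)=T^{-1}\int_0^TE\prod_{j=1}^kz(u+I_j)\,du.$$

This is a polynomial in the moments of $V$ up to order $k$.

Take $V=Z^{h,N}$, using the averages of $Z$ itself for the block $[0,T]$. Outside a set of $u$ of bounded measure, all the intervals $u+I_j$ lie in this block. There $z(u+I_j)$ differs from $Z(u+I_j)$ only through its two end bins, hence by $O(h)$ in each $L_p$. For the remaining $u$, the integrand is bounded by Hölder's inequality. Consequently

$$\Gamma(Z^{h,N})\to E\prod_jZ(I_j)\quad\text{as }T\to\infty.$$

Jensen's inequality also gives $EV_i^{2p}\le EZ(0)^{2p}$.

Now fix a large $T$ and a finitely supported $V$ with nearby moments. Apart from negligible edge terms, the averages defining $l$-goodness are averages over blocks of bounded, stationary, finitely dependent variables. They converge in probability to $\Gamma(V)$ and $N^{-1}\sum_iEV_i^{2p}$. These limits satisfy the required inequalities strictly. □

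PROOF OF LEMMA 4.2. Write $\widehat Q=\int_0^{Nw}\widehat Q^{(s)}ds$, where $\widehat Q^{(s)}$ uses the kernel

$$\sum_u\prod_j\ell_j(v_{x_j}(u)),\qquad u\in(s+Nw\mathbf Z)\cap[0,1-Nw].$$

The windows $B_u=(u,u+Nw]$ are disjoint, and $|\ell_j(v_x(u))|\le w^{-1}1\{x\in B_u\}$.

Integrate any $k-r$ of the variables against $G$, where $r\ge1$. The result is bounded in absolute value by

$$\sum_uw^{-r}\rho_G(u)^{k-r}\,1\{\text{the remaining variables lie in }B_u\}.$$

Its second moment is at most $w^{-r}\sum_u\sigma_G(u)^r\rho_G(u)^{2(k-r)}$. Symmetrization does not increase this bound.

Hoeffding's (1948) formula bounds the variance of a $U$-statistic of degree $k$ by $C_k\sum_{r=1}^kn^{-r}\zeta_r$, where $\zeta_r$ is the variance of the conditional expectation of its kernel given $r$ arguments. With $x_u=\sigma_G(u)/(nw)$, we obtain

$$\operatorname{Var}_G\widehat Q^{(s)}\le C\sum_u\sum_{r=1}^kx_u^r\rho_G(u)^{2(k-r)}.$$

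Considering separately $x\le\eta^2\rho^2$ and $x>\eta^2\rho^2$ shows that

$$x^r\rho^{2(k-r)}\le\eta^2\rho^{2k}+\eta^{2-2k}x^k,\qquad1\le r\le k.$$

Therefore

$$\mathrm{sd}_G\widehat Q^{(s)}\le C\eta\sum_u\rho_G(u)^k+C\eta^{1-k}\Bigl(\sum_ux_u^k\Bigr)^{1/2}.$$

Integrate over $s$, using Minkowski's inequality on the left and the Cauchy–Schwarz inequality on the last term. □
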